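# Causal inference when rare covariate categories are pooled

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a discrete confounder has many categories, those seen fewer than $m$ times are often merged into a single "other" level, for convenience or for confidentiality. We determine what this costs in the model of Zeng, Balakrishnan, Han and Kennedy, with $n$ observations, $d$ categories and propensity scores in $[\epsilon,1-\epsilon]$. For every threshold $m$, the minimax root mean squared error for the average treatment effect has order $n^{-1/2}+\min\{1,\frac{dm^2}{n(m+\log d)}\}$. When $n,d,m\to\infty$ and the second term dominates, we find the risk exactly. The minimax error is asymptotic to
$$\frac{1-2\epsilon}{2(1-\epsilon)}\min\Big\{1,\frac{d\Lambda}{n}\Big\},\qquad \Lambda=\max_{0\le\alpha<\pi/2}\frac{2\alpha}{\pi}\Big(m-\frac{\log d}{2\pi}\tan\alpha\Big).$$
For fixed $m$ we also give minimax rates under effect homogeneity, and for the variance-weighted effect under a known covariate distribution. These two rates agree on complete data and separate as soon as $m\ge3$. Finally, merging rare categories according to their treated and control counts enforces the same threshold with no loss in rate, for $m$ as large as $d^{1/5}$.

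## 1 Introduction

Diagnosis codes, occupations and cross-classified demographics produce confounders with a long tail of rare categories. This tail is often removed before any effect is estimated. Analysts merge infrequent levels during preprocessing, and data custodians do so to meet minimum cell sizes such as those of $k$-anonymity (Sweeney, 2002). The merged level is confounded, and it may hold most of the sample.

Zeng et al. (2024) studied the average treatment effect (ATE) when a confounder with $d$ categories is fully observed. They showed that the standard estimators have mean squared error $O(d^2/n^2+1/n)$, and proved a minimax lower bound of order $d^2/(n\log n)^2+1/n$. Tan and Syrgkanis (2026) report an estimator attaining that bound. Zeng et al. also obtained the faster rate $d/n^2+1/n$ in two settings: under effect homogeneity, and for a variance-weighted effect when the covariate distribution is known. Each of these improvements draws on categories observed only a few times, which are the categories that pooling erases. We ask how much can still be learned once they are gone.

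Bias from coarsening a confounder is a classical subject (Cochran, 1968; Iacus et al., 2012), but there the merged values are close in some metric. Here they have only their rarity in common. Distortion due to anonymization has been studied for particular analyses (Koll et al., 2022; Xu and Zhang, 2022), and Camerlenghi et al. (2021) give a minimax theory for estimating the disclosure risk of rare cells. We know of no minimax analysis of what remains after such cells are pooled.

Our methods build on the estimation of functionals over large alphabets (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). The closest technical precedent is the combination of convex duality and complex analysis in Polyanskiy and Wu (2019) and Jana et al. (2020). Pooling adds a constraint to that theory: the mean of any statistic computed from one released category has a zero of order $m$ as a function of the category's probability. Lorentz (1977) showed that a bounded polynomial with a high-order zero is negligible on an interval whose length is quadratic in that order. The quantity $\Lambda$ is the corresponding length for our problem.

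We make four contributions.

1. We find the minimax rate for the ATE uniformly in $(n,d,m)$. The cost of pooling is quadratic in $m$ up to $m\asymp\log d$ and linear afterwards. The case $m=1$ recovers the known rate.
2. We find the exact asymptotic risk as $m\to\infty$, however slowly or quickly $m$ grows. It factors into an overlap constant and the explicit resolution limit $\Lambda$.
3. For fixed $m\ge2$, we show that the term $d/n^2$ becomes $d^{m-1}/n^m$ under homogeneity and $d^{2-2/m}/n^2$ under a known covariate distribution.
4. We give a different merging rule that retains the complete-data rate.

Section 2 sets up the problem and Section 3 treats the ATE. Sections 4 and 5 consider the two structured models, and Section 6 the alternative rule. Proofs are in the appendix.

## 2 Setup and Notation

### 2.1 Data Generating Process

Let $(X_i,A_i,Y_i)$, $1\le i\le n$, be i.i.d., with $X\in[d]$ and $A,Y\in\{0,1\}$. Write
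$$p_k=\mathbb P(X=k),\qquad \pi_k=\mathbb P(A=1\mid X=k),\qquad \mu_{ak}=\mathbb E[Y\mid X=k,A=a].$$
Without a subscript, $\pi$ is the usual constant. We call $(\pi_k,\mu_{0k},\mu_{1k})$ the *type* of category $k$. The *table* of a set of units is the vector of its four $(A,Y)$ counts.

Fix $\epsilon\in(0,1/2)$. The model $\mathcal D(\epsilon)$ requires only that $\epsilon\le\pi_k\le1-\epsilon$ for all $k$. The target is
$$\psi=\sum_{k=1}^dp_k\tau_k,\qquad \tau_k=\mu_{1k}-\mu_{0k},$$
which is the ATE under consistency and no unmeasured confounding.

### 2.2 The Pooled Sample and Other Notation

Let $N_k$ be the number of units in category $k$. Category $k$ is *released* if $N_k\ge m$. The *pooled sample* consists of all $n$ records, with $X_i$ replaced by the symbol $*$ whenever its category is not released. Define
$$R^*(d,n,m)=\inf_{\hat\psi}\sup_{\mathbb P\in\mathcal D(\epsilon)}\mathbb E(\hat\psi-\psi)^2,$$
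where $\hat\psi$ ranges over possibly randomized functions of the pooled sample. This risk is nondecreasing in $d$ and $m$, and $m=1$ gives the complete data. Throughout, $d\ge3$. Constants in $\lesssim$ and $\asymp$ depend only on $\epsilon$ unless we say otherwise.

The pooled version of a subsample can be computed from the pooled sample. For upper bounds we may therefore take $n\ge8$, put $\bar n=n-n^{2/3}$, and keep the first $M\sim\mathrm{Poi}(\bar n)$ records, returning $0$ if $M>n$. Since $\mathbb P(M>n)=O(1/n)$, it suffices to analyze estimators in the *Poisson model*, where the $N_k\sim\mathrm{Poi}(\lambda_k)$ are independent and $\lambda_k=\bar np_k$.

## 3 Average Treatment Effects

Two quantities govern the risk:
$$c_\epsilon=\frac{1-2\epsilon}{2(1-\epsilon)},\qquad \Lambda(m,\ell)=\max_{0\le\alpha<\pi/2}\frac{2\alpha}{\pi}\Big(m-\frac{\ell}{2\pi}\tan\alpha\Big).$$

**Lemma 1.** *Let $m,\ell>0$, let $\alpha$ be the maximizer, and put $T=\ell\sec^2\alpha$. Then*
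$$2m-\frac\ell\pi\tan\alpha=\frac{T\alpha}{\pi}=\frac{\pi\Lambda}{\alpha}\ge m. \tag{1}$$
*Moreover $\Lambda\le m$ and $\Lambda\asymp m^2/(m+\ell)$. We have $\Lambda\sim m^2/\ell$ as $m/\ell\to0$, and $\Lambda\sim m$ as $m/\ell\to\infty$. Multiplying either argument by $1+o(1)$ multiplies $\Lambda$ by $1+o(1)$.*

Set
$$r(d,n,m)=\min\{1,\ d\,\Lambda(m,\log d)/n\}.$$

### 3.1 Upper Bound

We first remove the part of the ATE that can be estimated without the covariate. Let $L=(2A-1)(Y-\frac12)/(1-\epsilon)$, so that $|L|\le1$. The residual in category $k$ is
$$\phi_k:=\tau_k-\mathbb E[L\mid X=k]=\Big(\mu_{1k}-\frac12\Big)\Big(1-\frac{\pi_k}{1-\epsilon}\Big)-\Big(\mu_{0k}-\frac12\Big)\Big(1-\frac{1-\pi_k}{1-\epsilon}\Big).$$
The two factors involving $\pi_k$ are nonnegative and sum to $2c_\epsilon$. Hence
$$|\phi_k|\le c_\epsilon. \tag{2}$$

It remains to estimate $\sum_k\lambda_k\phi_k$. We need weights that vanish on small counts and whose mean is uniformly close to $\lambda$. Call $h:\{0,1,\dots\}\to\mathbb R$ a *$(j,b,B)$-kernel* if
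$$h(N)=N\ \text{ for }N<j,\qquad \sup_{\lambda\ge0}|\mathbb E\,h(\mathrm{Poi}(\lambda))|\le b,\qquad \sup_N|h(N)|\le B.$$
Then $N-h(N)$ is such a weight. The *truncation kernel* $N\,I(N<j)$ has $b=B=j$. Allowing a larger $B$ reduces $b$.

**Lemma 2.** *(a) For every integer $j\ge1$ and every $\ell>0$ there is a $(j,b,B)$-kernel with $b=j^2/\ell$ and $B=2(1+\ell)e^{\ell/2}b$.*

*(b) If $m\to\infty$ and $m=O(\ell)$, there is an $(m,b,B)$-kernel with $b=(1+o(1))\Lambda(m,\ell)$ and $B=O(\ell e^{\ell/2}b)$.*

From the first $j$ units of category $k$, compute the mean of $Y-\frac12$ among the treated, subtract its mean among the controls, and subtract the mean of $L$. Empty means are zero. Call the result $\hat\phi_{k,j}$. Let $\Delta_{k,m}=\hat\phi_{k,m}$, and let $\Delta_{k,j}=\hat\phi_{k,j}-\hat\phi_{k,j-1}$ for $j>m$. Given a $(j,b_j,B_j)$-kernel $h_j$ for each $j\ge m$, define
$$\hat\psi=\frac1{\bar n}\sum_iL_i+\frac1{\bar n}\sum_kS_k,\qquad S_k=\sum_{j=m}^{N_k}\{N_k-h_j(N_k)\}\Delta_{k,j}. \tag{3}$$
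Only released categories contribute to the second sum. The increments correspond to the geometric expansion of the inverse propensity score, discussed by Zeng et al. (2024, Section 5.1); see also Lee and Weidner (2021). Here each increment receives its own kernel.

**Theorem 1.** *(a) For all $d,n,m$, we have $R^*(d,n,m)\lesssim 1/n+r(d,n,m)^2$.*

*(b) If $d,n,m\to\infty$, then $\sqrt{R^*(d,n,m)}\le(c_\epsilon+o(1))\,r(d,n,m)+O(n^{-1/2})$.*

The bounds are attained by (3) when $r<1$, and by the sample mean of $L$ when $r=1$.

### 3.2 Minimax Lower Bound

**Theorem 2.** *(a) For all $d,n,m$, we have $R^*(d,n,m)\gtrsim 1/n+r(d,n,m)^2$.*

*(b) If $d,n,m\to\infty$, then $\sqrt{R^*(d,n,m)}\ge(c_\epsilon-o(1))\,r(d,n,m)$.*

For $t\in[-1,1]$, let $\gamma_t$ be the uniform distribution on the two types
$$\Big(\epsilon,\ \frac12+\frac{t\epsilon}{2(1-\epsilon)},\ \frac{1+t}2\Big),\qquad\Big(1-\epsilon,\ \frac{1-t}2,\ \frac12-\frac{t\epsilon}{2(1-\epsilon)}\Big). \tag{4}$$
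Both types have effect $tc_\epsilon$. Yet after averaging over $\gamma_t$, the pair $(A,Y)$ of one unit is uniform on $\{0,1\}^2$ for every $t$. Thus the table of the level $*$ has the same mean under $\gamma_1$ and $\gamma_{-1}$.

The released categories must be dealt with too. When $m=O(\log d)$, making all categories so light that none is released gives a suboptimal bound. We instead allow some to be released, and hide them among heavier categories of negligible total mass. The next two lemmas show that this is possible for expected counts up to $\Lambda$.

**Lemma 3.** *For each $\kappa\in(0,1)$ there is $c(\kappa)>0$ with the following property. Let $q\ge1$ be an integer and $\ell>0$. Suppose that $G$ is entire, vanishes to order at least $2q$ at zero, and satisfies*
$$|G(x)|\le1,\qquad |G(x+iy)|\le\exp(\ell/2+2y^2)\qquad(x,y\in\mathbb R).$$
*Then $|G(x)|\le e^{-c(\kappa)q}$ for $0\le x\le\sqrt{(1-\kappa)\Lambda(q,\ell)}$.*

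**Lemma 4.** *Let $m\ge2$, $0<\lambda_0\le(1-\kappa)\Lambda(m-1,\ell)$ and $\xi=e^{-c(\kappa)(m-1)}$. There is a signed measure $\nu$ on $[\lambda_0,\infty)$ such that the numbers $\sigma_j=\int e^{-\lambda}\frac{\lambda^j}{j!}\,d(\delta_{\lambda_0}-\nu)$ satisfy*
$$\int\lambda\,d|\nu|+e^{\ell/2}\sum_{j\ge m}j|\sigma_j|\le\xi\lambda_0.$$

Theorems 1 and 2 together give our main result.

**Corollary 1.** *Uniformly in $d,n,m$,*
$$R^*(d,n,m)\asymp\frac1n+\min\Big\{1,\frac{dm^2}{n(m+\log d)}\Big\}^2.$$
*If $d,n,m\to\infty$ and $d\Lambda(m,\log d)/\sqrt n\to\infty$, then*
$$\sqrt{R^*(d,n,m)}\sim\frac{1-2\epsilon}{2(1-\epsilon)}\min\Big\{1,\frac{d\Lambda(m,\log d)}n\Big\}.$$

Pooling can erase the labels of almost $m$ units per category, but the loss amounts to leaving only $\Lambda$ units per category unadjusted. Some values of the ratio are:

| $m/\log d$ | 0.1 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|
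| $\Lambda/m$ | 0.10 | 0.35 | 0.48 | 0.61 | 0.81 |

**Remark 1.** When $d=n$, uniformly consistent estimation is possible if and only if $m=o(\sqrt{\log n})$. This allows $m\to\infty$. For a uniform covariate, all but a vanishing fraction of the records then carry the label $*$, and the ATE is nevertheless estimated consistently.

**Remark 2.** The constant identifies a sharp transition at $n=d\Lambda$. For $n\le d\Lambda$, the sample mean of $L$, which ignores the covariate, is asymptotically minimax. If $n/(d\Lambda)$ stays above a constant larger than one, it is not.

## 4 Role of Effect Homogeneity

Let $\mathcal H(\epsilon)\subset\mathcal D(\epsilon)$ be the submodel with $\tau_1=\dots=\tau_d$, the covariate distribution being arbitrary. Divide each released category into $\lfloor N_k/m\rfloor$ blocks of $m$ consecutive units. Keep the first two units of a block if they received different treatments. Let $\hat\tau$ be the average treated-minus-control difference over the retained pairs, and zero if there are none.

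**Theorem 3.** *Fix $m\ge2$. The minimax risk for $\psi$ over $\mathcal H(\epsilon)$, based on the pooled sample, has order*
$$\frac1n+\min\Big\{1,\frac{d^{m-1}}{n^m}\Big\},$$
*with constants depending on $(\epsilon,m)$. The estimator $\hat\tau$ attains it.*

For $m=2$ this is the rate of Zeng et al. (2024). A larger fixed threshold preserves the parametric rate for $d\lesssim n$, but shrinks the range of consistency from $d=o(n^2)$ to $d=o(n^{m/(m-1)})$.

## 5 Prior Knowledge of Covariate Distribution

Suppose now that $\boldsymbol p=(p_1,\dots,p_d)$ is known. The variance-weighted effect is $\theta=\eta/\rho$, where
$$\eta=\sum_kp_k\pi_k(1-\pi_k)\tau_k,\qquad\rho=\sum_kp_k\pi_k(1-\pi_k).$$
The release probabilities $g_k=\mathbb P(N_k\ge m)$ are now known, so we can weight by their inverses. Let $\hat c_k$ be the unbiased sample covariance of $(A,Y)$ in category $k$, and set
$$\hat\eta=\sum_{k:\,\lambda_k\ge d^{-1/m}}p_k\,\frac{I(N_k\ge m)}{g_k}\,\hat c_k.$$
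Define $\hat\rho$ in the same way from the sample variance of $A$, and let $\hat\theta=\hat\eta/\max\{\hat\rho,\epsilon(1-\epsilon)\}$.

**Theorem 4.** *Fix $m\ge2$. With constants depending on $(\epsilon,m)$,*
$$\sup_{\boldsymbol p}\ \inf_{\tilde\theta}\ \sup_{\mathbb P\in\mathcal D(\epsilon):\,\mathbb P_X=\boldsymbol p}\mathbb E(\tilde\theta-\theta)^2\asymp\frac1n+\min\Big\{1,\frac{d^{2-2/m}}{n^2}\Big\},$$
*where $\tilde\theta$ may use $\boldsymbol p$ and the pooled sample. The estimator $\hat\theta$, truncated to $[-1,1]$, attains this rate.*

Theorems 3 and 4 have the same range of consistency, but their rates agree only at $m=2$. Here the parametric rate requires $d\lesssim n^{m/(2m-2)}$. Homogeneity lets any released category stand in for all the others, whereas knowledge of $\boldsymbol p$ says nothing about effects in categories too light to be released.

## 6 Role of the Pooling Rule

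Much of the loss in Corollary 1 comes from using a single merged level. Consider the following alternative. Relabel each category with $N_k<m$ by the pair consisting of its numbers of treated and control units. Then send to $*$ only those new levels that still have fewer than $m$ records. As before, every level other than $*$ has at least $m$ records. The rule is an empirical form of propensity score stratification (Rosenbaum and Rubin, 1983), and it does not use the outcomes.

**Proposition 1.** *If $m\le d^{1/5}$, the minimax risk for $\psi$ over $\mathcal D(\epsilon)$ under this rule has order $\frac1n+\min\{1,\frac d{n\log d}\}^2$, as with complete data.*

For example, take $d=n$ and $\log n\le m\le n^{1/5}$. Pooling into one level rules out consistency, while the alternative permits error $O(1/\log n)$.

## 7 Discussion

The effect of pooling on ATE estimation is summarized by one number, the resolution limit $\Lambda$. Categories with smaller expected counts can be made invisible, and the estimator (3) loses asymptotically no more than they account for.

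Several questions remain. The exact constant is proved only as $m\to\infty$. For fixed $m$, including the complete data, we obtain only the order of the risk. The constants in Theorems 3 and 4 depend on $m$. The kernels in Lemma 2 oscillate, and we have not studied their performance at moderate $d$. Finally, Proposition 1 concerns minimum level sizes and makes no claim about stronger notions of privacy.

# Appendix

## A Proof of Main Results

We use three standard facts.

**(F1)** If $V\sim\mathrm{Bin}(j,p)$, then $\mathbb E[1/(V+1)]\le1/\{(j+1)p\}$.

**(F2)** This is the method of fuzzy hypotheses (Tsybakov, 2009). Suppose two priors, indexed by $\pm$, give laws of the data at total variation distance at most $\varepsilon_1$. Suppose that under each prior, outside an event of probability $\varepsilon_2$, the distribution belongs to the model and $\pm\psi\ge\Delta>0$. Then the minimax risk is at least $\Delta^2(1-2\varepsilon_1-4\varepsilon_2)$. To see this, truncate an estimator to $[-\Delta,\Delta]$. The two losses $(\hat\psi\mp\Delta)^2$ are each at most $4\Delta^2$, and their sum is at least $2\Delta^2$.

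**(F3)** Every minimax risk in this paper is $\gtrsim1/n$. This follows by comparing the two distributions with $\pi_k=\mu_{0k}=\frac12$ and $\mu_{1k}=\frac12\pm\frac1{8\sqrt n}$ for all $k$.

### A.1 Proof of Theorem 1

By (2), the sample mean of $L$ has root mean squared error at most $c_\epsilon+n^{-1/2}$. This handles $r=1$. We now analyze (3), using truncation kernels for all $j>J$, where $J\ge m-1$ is chosen below.

**Bias.** Regard the units of category $k$ as the first $N_k$ terms of an i.i.d. sequence independent of $N_k$. We have $|\hat\phi_{k,j}|\le2$ and
$$|\mathbb E\hat\phi_{k,j}-\phi_k|\le(1-\epsilon)^j,\qquad \mathbb E(\hat\phi_{k,j}-\phi_k)^2\lesssim1/j. \tag{5}$$
The first bound holds because bias arises only from an empty arm. The second follows from (F1).

Since $N-h_j(N)=0$ for $N<j$,
$$\mathbb ES_k=\sum_{j\ge m}\{\lambda_k-\mathbb Eh_j(N_k)\}\,\mathbb E\Delta_{k,j}.$$
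The interchange is valid because the terms of $S_k$ with $j>J$ have absolute sum at most $4N_k^2$. Also $\sum_{j\ge m}\mathbb E\Delta_{k,j}=\phi_k$. Thus (2) and (5) give
$$|\mathbb E\hat\psi-\psi|\le\frac d{\bar n}\Big[\{c_\epsilon+(1-\epsilon)^m\}b_m+2\sum_{j>m}(1-\epsilon)^{j-1}b_j\Big]. \tag{6}$$

**Variance.** Telescoping shows that
$$|S_k-N_k\hat\phi_{k,N_k}|\le2m+4\sum_{j=m}^JB_j.$$
By (5),
$$\operatorname{Var}(N_k\hat\phi_{k,N_k})\le2\mathbb E[N_k^2(\hat\phi_{k,N_k}-\phi_k)^2]+2\phi_k^2\lambda_k\lesssim\lambda_k.$$
The categories are independent, and the first term of (3) has variance at most $1/\bar n$. Therefore
$$\operatorname{sd}(\hat\psi)\lesssim\frac1{\sqrt n}+\frac{\sqrt d}n\Big(m+\sum_{j=m}^JB_j\Big). \tag{7}$$

**Part (a).** If $m\ge\log d$, take $J=m-1$. Then $b_j=j$, and the error is $O(n^{-1/2}+dm/n)$.

If $m<\log d$, take $\ell=\frac12\log d$ and $J=\lceil\log d\rceil$, and use Lemma 2(a) for $j\le J$. Then $b_j\le j^2/\ell$ for every $j\ge m$, including $j>J$. So (6) is $O(dm^2/(n\log d))$. Since $\sum_{j\le J}B_j\lesssim d^{1/4}\log^3d$, the second term of (7) is $O(d/(n\log d))$. Lemma 1 completes the proof of (a).

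**Part (b).** By passing to subsequences, we may assume that either $m/\log d\to\infty$ or $m=O(\log d)$.

In the first case take $J=m-1$. The bias is at most $(c_\epsilon+o(1))dm/n$, the second term of (7) is $o(dm/n)$, and $\Lambda\sim m$.

In the second case take $\ell=\log d-\sqrt{\log d}$ and $J=\max\{m,\lceil\log d\rceil\}$. Use Lemma 2(b) for $j=m$ and Lemma 2(a) for $m<j\le J$. Then $b_m\sim\Lambda(m,\log d)$. The sum over $j>m$ in (6) is $o(1/\ell)$, which is $o(\Lambda)$. Finally,
$$m+\sum_{j=m}^JB_j=O(\ell^3e^{\ell/2})=o(\sqrt d/\log d),$$
so the second term of (7) is $o(d\Lambda/n)$. ∎

### A.2 Proof of Theorem 2

We first prove (b). Fix $\kappa\in(0,1)$, which will tend to zero at the end. By passing to subsequences, it suffices to treat two cases.

**Case 1: $m/\log(d\wedge n)\to\infty$.** Let $D$ be the largest even integer less than $d\wedge n$. Give $D$ categories equal probabilities, with total mass
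$$w=\min\{1,(1-\kappa)Dm/n\}.$$
Under hypothesis $\pm$, assign each of the two types of $\gamma_{\pm1}$ to half of these categories. Put the remaining mass on one fixed category with zero effect. Then $\psi=\pm c_\epsilon w$.

If the labels of all $D$ categories are replaced by $*$, the two hypotheses give the same law. By Chernoff's bound, the probability that any of them is released is at most $De^{-\kappa^2m/2}\to0$. Hence (F2) gives
$$\sqrt{R^*}\ge(c_\epsilon-o(1))w. \tag{8}$$
Since $\Lambda\le m$, we have $w\ge(1-\kappa-o(1))r$.

**Case 2: $m=O(\log(d\wedge n))$.** We may assume that $d\Lambda(m,\log d)\le n$. Otherwise replace $d$ by the largest smaller integer $d'$ with this property. As $\Lambda\le m$, we have $d'\ge\lfloor n/m\rfloor$, so $d'\to\infty$ and $m=O(\log d')$. Maximality, and the monotonicity of $\Lambda$ in $\ell$, give $r(d',n,m)\ge d'/(d'+1)\to1$.

Set
$$\ell=\log(dm),\qquad\lambda_0=(1-\kappa)\Lambda(m-1,\ell),\qquad D=(1-\kappa)d.$$
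By Lemma 1, $\lambda_0\sim(1-\kappa)\Lambda(m,\log d)$, and $D\lambda_0$ is at least of order $d/\log d$. Take $\nu=\nu^+-\nu^-$, $\sigma_j$ and $\xi\to0$ from Lemma 4, and put $\beta=e^{\ell/2}\sum_{j\ge m}|\sigma_j|\delta_j$.

*Step 1: the priors.* A category is specified by an intensity $\lambda$ and a type. We use three independent groups of categories.

- The *main group* is a Poisson point process with mean measure
$$\Pi_\pm=D\big[(\delta_{\lambda_0}+\nu^-)\otimes\gamma_{\pm1}+\nu^+\otimes\gamma_{\mp1}+\beta\otimes(\gamma_1+\gamma_{-1})\big].$$
- The *buffer* has $D'=\lfloor\kappa d/2\rfloor$ categories, each with expected table $\Theta/D'$. The four coordinates of $\Theta$ are independent and uniform on $[\epsilon d^{3/5},(1-\epsilon)d^{3/5}]$. The resulting propensity score lies in $[\epsilon,1-\epsilon]$.
- One further category has a fixed type with zero effect, and intensity $(1+\kappa)n-D\lambda_0$.

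Set $p_k=\lambda_k/\sum_l\lambda_l$. When there are at most $d$ categories, give them uniformly random distinct labels in $[d]$.

The term $\delta_{\lambda_0}$ contributes $\mathrm{Poi}(D)$ categories. By Lemma 4, the rest of the main group has expected total intensity at most $2\xi D\lambda_0$. Its intensities are at least $\lambda_0$, so its expected size is at most $2\xi D$. The buffer has total intensity $O(d^{3/5})=o(D\lambda_0)$. Thus there are at most $d$ categories with probability tending to one, and
$$\sum_k\lambda_k=(1+\kappa+o_{\mathbb P}(1))n,\qquad\psi=\pm(1+o_{\mathbb P}(1))\frac{c_\epsilon D\lambda_0}{(1+\kappa)n}. \tag{9}$$

Draw $\mathrm{Poi}(\lambda_k)$ units from each category and order all units randomly. With probability tending to one there are at least $n$ units, and the pooled version of the first $n$ is then a function of the pooled Poisson sample. That sample can in turn be generated, by random labeling and ordering, from the multiset of released tables and the table of $*$. It suffices to show that the two laws of this pair are at total variation distance $o(1)$.

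*Step 2: the released tables.* Let $\Phi_v$ count the categories of the main group with table $v$. By Poisson marking, the $\Phi_v$ are independent Poisson variables. Denote their means by $a_\pm(v)$.

Let $Q_t^j$ be the law of the table of $j$ units from one category whose type is drawn from $\gamma_t$. Since $\Pi_+-\Pi_-=D(\delta_{\lambda_0}-\nu)\otimes(\gamma_1-\gamma_{-1})$, a table with total $|v|=j\ge m$ satisfies
$$a_+(v)-a_-(v)=D\sigma_j\{Q_1^j(v)-Q_{-1}^j(v)\}.$$
The atom of $\beta$ at $j$, together with $\mathbb P(\mathrm{Poi}(j)=j)\ge1/(ej)$, gives
$$a_\pm(v)\ge\frac{De^{\ell/2}|\sigma_j|}{ej}\{Q_1^j(v)+Q_{-1}^j(v)\}.$$
The squared Hellinger distance between the two laws of $(\Phi_v)_{|v|\ge m}$ is therefore at most
$$\sum_{|v|\ge m}\frac{\{a_+(v)-a_-(v)\}^2}{a_+(v)+a_-(v)}\le eDe^{-\ell/2}\sum_{j\ge m}j|\sigma_j|\le e\xi D\lambda_0e^{-\ell}\le e\xi\to0.$$

*Step 3: the table of $*$.* The main group contributes $V_\pm=\sum_{|v|<m}v\Phi_v$, which is independent of its released tables. The measures $\Pi_\pm$ have the same $\lambda$-marginal, and $Q_t^j$ has mean $(j/4,\dots,j/4)$ for every $t$. So $\mathbb EV_+=\mathbb EV_-$. Each coordinate has variance $O(m^2d)$. Taking $V_+$ and $V_-$ independent, we obtain
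$$\mathbb E\|V_+-V_-\|_1=O(m\sqrt d).$$

Each buffer category has intensity $O(d^{-2/5})$. With probability $1-O(d^{-1/5})$, none has three or more units, so the whole buffer is pooled. Let $U$ be the total table of the buffer. Its coordinates are independent Poisson mixtures, with uniform mixing distribution on an interval $[u_0,u_1]$ of length $(1-2\epsilon)d^{3/5}$. Integrating the derivative of the Poisson mass function gives
$$\mathbb P(U_1=j-1)-\mathbb P(U_1=j)=\frac{\mathbb P(\mathrm{Poi}(u_1)=j)-\mathbb P(\mathrm{Poi}(u_0)=j)}{u_1-u_0}.$$
Thus a unit shift of one coordinate changes the law of $U$ by at most $1/(u_1-u_0)$ in total variation. It follows that
$$\mathrm{TV}(U+V_+,U+V_-)\le\frac{\mathbb E\|V_+-V_-\|_1}{u_1-u_0}=O(md^{-1/10})\to0.$$

The last category is independent of the rest and has the same law under both priors. Steps 2 and 3, (9) and (F2) now yield
$$\sqrt{R^*}\ge(c_\epsilon-o(1))\frac{(1-\kappa)^2}{1+\kappa}\,r.$$
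Letting $\kappa\to0$ proves (b).

**Part (a).** Suppose that $R^*/(n^{-1}+r^2)\to0$ along a sequence. By (F3), $nr^2\to\infty$, and so $n\to\infty$. Pass to a subsequence on which each of $m$ and $d$ is either constant or divergent.

If both diverge, (b) gives a contradiction. If $m\to\infty$ and $d$ is constant, Case 1 still applies. There $D\ge d/2$, so (8) gives $R^*\gtrsim r^2$.

If $m$ is constant, then $r\asymp\min\{1,d/(n\log d)\}$, and $nr^2\to\infty$ forces $d\ge\sqrt n$ eventually. Theorem 2 of Zeng et al. (2024) states that, for $d\lesssim n\log n$, the complete-data minimax risk for $\sum_kp_k\mu_{1k}$ over $\mathcal D(\epsilon)$ is $\gtrsim d^2/(n\log n)^2+1/n$. The same bound holds for $\psi$, because replacing all control outcomes by zero turns $\psi$ into that functional. By monotonicity in $d$ and $m$,
$$R^*\gtrsim\min\{1,d/(n\log n)\}^2\gtrsim r^2.$$
This is again a contradiction. ∎

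### A.3 Proof of Theorem 3

**Upper bound.** Let $W$ be the number of retained pairs and $K=\sum_k\lfloor N_k/m\rfloor$. Given all covariates and treatments, the pair differences are independent, with mean $\psi$ and variance at most $1/2$. So the risk is at most $\mathbb E[1/(W+1)]$. Given the counts, $W$ stochastically dominates $\mathrm{Bin}(K,2\epsilon(1-\epsilon))$. By (F1), the risk is $\lesssim\mathbb E[1/(K+1)]$.

For $N\sim\mathrm{Poi}(\lambda)$, the variable $\lfloor N/m\rfloor$ has mean $\asymp\lambda^m\wedge\lambda$ and variance $\lesssim\lambda^m\wedge\lambda$. For $\lambda\le1$ this follows from the Poisson series. For $\lambda>1$ it follows from $|\lfloor N/m\rfloor-N/m|\le1$ and $\mathbb P(N\ge m)\gtrsim1$. Hence $\operatorname{Var}K\lesssim\mathbb EK$, and Chebyshev's inequality gives $\mathbb E[1/(K+1)]\lesssim1/\mathbb EK$.

If the categories with $\lambda_k>1$ carry at least half the total intensity, then $\mathbb EK\gtrsim n$. Otherwise Hölder's inequality gives $\mathbb EK\gtrsim n^m/d^{m-1}$. This proves the upper bound.

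**Lower bound.** We use the following lemma.

**Lemma 5.** *Let $m\ge2$ and $t\in[0,1]$. Give $D$ categories probability $\lambda/n$ each, where $D\lambda\le n$, and put any remaining mass on one category of fixed type. Draw the $D$ types independently from $\gamma_t$ under one prior and from $\gamma_{-t}$ under the other. Then the two laws of the pooled sample of size $n$ satisfy*
$$\mathrm{TV}\le C\big(m\sqrt\lambda+t\sqrt{D\lambda^m}\big)$$
*for an absolute constant $C$.*

Let $c>0$ be small, depending on $m$. If $n/d>c$, then $d^{m-1}/n^m\lesssim1/n$ and (F3) suffices. Otherwise take $D=d$, $\lambda=n/d$ and $t=\min\{1,c(d\lambda^m)^{-1/2}\}$. Both priors are supported on $\mathcal H(\epsilon)$, with $\psi=\pm tc_\epsilon$, and $\mathrm{TV}\le1/4$. By (F2), the risk is $\gtrsim t^2\asymp\min\{1,d^{m-1}/n^m\}$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** Each included term of $\hat\eta$ is unbiased. The omitted categories have total mass at most $d^{1-1/m}/\bar n$, which bounds the bias.

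If $d^{-1/m}\le\lambda_k\le1$, then $g_k\gtrsim\lambda_k^m$. The $k$th term then has variance
$$\lesssim p_k^2/g_k\lesssim\lambda_k^{2-m}/n^2\le d^{1-2/m}/n^2.$$
If $\lambda_k>1$, then $g_k\gtrsim1$. Conditioning on $N_k$ bounds the variance by a constant times
$$p_k^2\big\{\mathbb E[I(N_k\ge m)/N_k]+1-g_k\big\}\lesssim p_k^2/\lambda_k=p_k/\bar n.$$
Summing gives $\mathbb E(\hat\eta-\eta)^2\lesssim1/n+d^{2-2/m}/n^2$, and likewise for $\hat\rho$. Since $|\theta|\le1$ and $\rho\ge\epsilon(1-\epsilon)$, we have $|\hat\theta-\theta|\lesssim|\hat\eta-\eta|+|\hat\rho-\rho|$.

**Lower bound.** Apply Lemma 5 with $D=d-1$, $t=1$ and $\lambda=\min\{cD^{-1/m},n/D\}$, for small $c$. Give the last category propensity score $\epsilon$ and zero effect. Both priors have the same fixed $\boldsymbol p$. The product $\pi_k(1-\pi_k)$ is constant in $k$, so $\theta=\pm c_\epsilon D\lambda/n$. Facts (F2) and (F3) finish the proof. ∎

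### A.5 Proof of Proposition 1

The lower bound is the complete-data bound. For the upper bound, start from (3) with threshold $1$, tuned as in the proof of Theorem 1(a). Average it over the Poisson sample size and over all orderings of the records. By Jensen's inequality, this does not increase the risk.

Before averaging, the estimator is linear in the variables $Y_i-\frac12$. The coefficient of a retained unit depends only on its position and on the ordered treatments of the retained units in its category. In a category of size less than $m$, this coefficient has absolute value
$$\lesssim\frac1n\Big(m+\sum_{j\le J}B_j\Big)\lesssim\frac{d^{1/3}}n.$$
After averaging, the coefficient depends only on $A_i$ and the two arm sizes of the category. It is therefore computable from the release for every record outside $*$.

There are at most $m^2$ new levels, so $*$ holds fewer than $m^3$ records. Omitting their terms changes the estimator by
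$$O(m^3d^{1/3}/n)=O(d^{14/15}/n)=O\{d/(n\log d)\}.$$
Truncation to $[-1,1]$ gives the claim. ∎

## B Proof of Auxiliary Results

For $s>0$ define
$$\mathcal P_s(\omega)=\frac{\sinh s\cosh s}{\sinh^2s+\sin^2\omega}.$$
This is the Poisson kernel of the unit disc at radius $e^{-2s}$ and angle $2\omega$. It is also the average of the Poisson kernels at radius $e^{-s}$ and angles $\omega$ and $\omega+\pi$. Its mean over $[0,\pi]$ is one.

For $\alpha\in(0,\pi/2)$ let $I_\alpha=[\pi/2-\alpha,\pi/2+\alpha]$, and note that $\int_{I_\alpha}\sin^{-2}\omega\,d\omega=2\tan\alpha$. We use the Poisson–Jensen inequality: the log-modulus of a bounded analytic function on the disc is at most the Poisson integral of its boundary log-modulus.

### B.1 Proof of Lemma 1

The objective is strictly concave, and its stationarity condition is
$$2\pi m=\ell(\tan\alpha+\alpha\sec^2\alpha).$$
This gives the equalities in (1). The inequality follows from $\tan\alpha\le\alpha\sec^2\alpha$.

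Clearly $\Lambda\le m$. If $m/\ell\to0$, then $\alpha\sim\pi m/\ell$, and so $\Lambda=T\alpha^2/\pi^2\sim m^2/\ell$. If $m/\ell\to\infty$, fixed angles close to $\pi/2$ show that $\Lambda/m\to1$. The ratio $\Lambda/m$ is a positive continuous function of $m/\ell$, so $\Lambda\asymp m^2/(m+\ell)$.

Finally, $\Lambda$ increases in $m$ and decreases in $\ell$. For $0<u\le1$, the inequality $\tan(u\alpha)\le u\tan\alpha$ gives $\Lambda(m,\ell/u)\ge u\Lambda(m,\ell)$ and $\Lambda(um,\ell)\ge u^2\Lambda(m,\ell)$. These imply the last assertion. ∎

### B.2 Proof of Lemma 2

*Step 1: an unbiased estimator of a cosine.* For $t\ge0$ define
$$f_t(N)=\sum_{i=0}^N\frac{(-4t)^i}{(2i)!}\frac{N!}{(N-i)!}.$$
The Poisson factorial moments give $\mathbb Ef_t(\mathrm{Poi}(\lambda))=\cos(2\sqrt{t\lambda})$. We claim that
$$|f_t(N)|\le2(1+t)e^{t/2}. \tag{10}$$

In terms of Hermite polynomials, $f_{x^2}(N)=H_{2N}(x)/H_{2N}(0)$. So $y(x)=e^{-x^2/2}f_{x^2}(N)$ solves
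$$y''+(K-x^2)y=0,\qquad y(0)=1,\quad y'(0)=0,\qquad K=4N+1.$$
The function $y'^2+(K-x^2)y^2$ has derivative $-2xy^2$, so it is at most $K$ for $x\ge0$. Thus $y^2\le2$ when $x^2\le K/2$.

For $x^2\le K$ the same bound gives $|y'|\le\sqrt K$, and hence $|y|\le1+K$. For $x\ge\sqrt K$, the function $y^2$ is convex and tends to zero, so it is nonincreasing. Therefore $|y|\le1+K\le1+2x^2$ when $x^2>K/2$. This proves (10).

*Step 2: reduction to a polynomial inequality.* Let $W(t)=\max\{1,e^{(t-\ell)/2}\}$. Suppose that, for some $T$ and $b$, all real polynomials $P$ of degree at most $j$ satisfy
$$|P'(0)|\le2b\max_{[0,T]}|P|/W. \tag{11}$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[0,T]$ with $\int W\,d|\chi|\le b$ and $\int P\,d\chi=-P'(0)/2$ for all such $P$.

Put $h(N)=\int f_t(N)\,d\chi(t)$. As a polynomial in $t$, $f_t(N)$ has degree $N$ and derivative $-2N$ at zero. Thus $h(N)=N$ for $N\le j$. Step 1 gives
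$$|\mathbb Eh(\mathrm{Poi}(\lambda))|\le b,\qquad|h(N)|\le2(1+T)e^{\ell/2}b.$$
Markov's polynomial inequality is (11) with $T=\ell$ and $b=j^2/\ell$. This proves (a).

*Step 3: the sharp inequality.* For (b), take $\alpha$ and $T$ from Lemma 1. Since $m=O(\ell)$, $\cos\alpha$ is bounded away from zero and $T=O(\ell)$. Consider any sequence of real polynomials $P$ of degree at most $m$ with $|P|\le W$ on $[0,T]$. We must show that $|P'(0)|\le(2+o(1))\Lambda$. We use a weighted Bernstein–Walsh estimate, of the kind developed in Saff and Totik (1997).

Let $g(\omega)=P(T\sin^2\omega)$. On $[0,\pi]$, we have $\log|g|\le\frac12(T\sin^2\omega-\ell)$ inside $I_\alpha$, where this bound is nonnegative, and $\log|g|\le0$ outside. The function $e^{2im\omega}g(\omega)$ is a polynomial in $e^{2i\omega}$. So for real $x$ and $s>0$, the Poisson–Jensen inequality gives
$$\log|g(x+is)|\le2ms+\frac1\pi\int_{I_\alpha}\mathcal P_s(\omega-x)\,\frac{T\sin^2\omega-\ell}2\,d\omega.$$
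As $x,s\to0$, we have $\mathcal P_s(\omega-x)=(1+o(1))s/\sin^2\omega$ uniformly on $I_\alpha$. The right side is then $(1+o(1))\varsigma s$, where by (1)
$$\varsigma=2m+\frac{T\alpha-\ell\tan\alpha}\pi=\frac{2T\alpha}\pi\ge2m\to\infty.$$
Conjugation gives the corresponding bound for $s<0$.

The entire functions $z\mapsto g(z/\varsigma)$ are therefore locally uniformly bounded, and every subsequential limit satisfies $|g_\infty(z)|\le e^{|\operatorname{Im}z|}$. Bernstein's inequality (Boas, 1954, Chapter 11) says that all derivatives of such a function are bounded by one on the real line. By Montel's theorem,
$$2T|P'(0)|=|g''(0)|\le(1+o(1))\varsigma^2=(4+o(1))T\Lambda.$$
This proves (11) with $b=(1+o(1))\Lambda$. ∎

### B.3 Proof of Lemma 3

We compose $G$ with a suitable analytic map of the disc, in the spirit of Poletsky (1991). Let $\alpha$ be the maximizer for $\Lambda=\Lambda(q,\ell)$. Choose $s>0$, depending only on $\kappa$, so small that
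$$(1-\kappa)e^{2s}\le1-\kappa/2,\qquad c(\kappa):=2s-(1-\kappa/4)\sinh2s>0.$$

For $a\ge0$, let $y(\omega)=a\sin\omega$ on $I_\alpha\cup(I_\alpha+\pi)$, and $y(\omega)=0$ elsewhere on the circle. Define
$$\zeta(w)=\frac i{2\pi}\int_0^{2\pi}\frac{e^{i\omega}+w}{e^{i\omega}-w}\,y(\omega)\,d\omega,\qquad|w|<1.$$
Then $\zeta(0)=0$, and $\operatorname{Im}\zeta$ is the Poisson integral of $y$. In particular $|\operatorname{Im}\zeta|\le a$. The map extends continuously to the circle, except at the four endpoints of the arcs.

Since $y$ is odd, $\zeta(e^{-s})$ is real. Pairing $\omega$ with $\omega+\pi$ gives
$$\zeta(e^{-s})=\frac a\pi\int_{I_\alpha}\frac{\cosh s\,\sin^2\omega}{\sinh^2s+\sin^2\omega}\,d\omega.$$
The integrand equals $\cosh s-\mathcal P_s(\omega)\sinh s$, so its mean over $[0,\pi]$ is $e^{-s}$. It increases with $\sin^2\omega$, so its mean over $I_\alpha$ is at least as large. Hence $\zeta(e^{-s})\ge2a\alpha e^{-s}/\pi$. As $\zeta$ is linear in $a$, we can arrange that $\zeta(e^{-s})=x$ with
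$$a\le\frac{\pi xe^s}{2\alpha}.$$

The function $G(\zeta(w))/w^{2q}$ is bounded and analytic on the disc. Its boundary log-modulus is at most $\ell/2+2a^2\sin^2\omega$ on the two arcs. Elsewhere $\zeta$ is real, and the log-modulus is at most zero. The Poisson–Jensen inequality gives
$$\begin{aligned}\log|G(x)|&\le-2qs+\frac1\pi\int_{I_\alpha}\mathcal P_s(\omega)\Big(\frac\ell2+2a^2\sin^2\omega\Big)d\omega\\&\le-2qs+\frac{\sinh2s}2\Big(\frac\ell\pi\tan\alpha+\frac{4a^2\alpha}\pi\Big).\end{aligned}$$
Now
$$\frac{4a^2\alpha}\pi\le\frac{\pi x^2e^{2s}}\alpha\le\Big(1-\frac\kappa2\Big)\frac{\pi\Lambda}\alpha.$$
By (1), the last bracket in the bound on $\log|G(x)|$ is at most $(2-\kappa/2)q$. Therefore $\log|G(x)|\le-c(\kappa)q$. ∎

### B.4 Proof of Lemma 4

For a finitely supported real sequence $a=(a_j)_{j\ge m}$, set
$$F_a(z)=e^{-z}\sum_{j\ge m}a_j\frac{z^{j-1}}{(j-1)!},\qquad\|a\|=\max\Big\{\sup_{\lambda\ge\lambda_0}|F_a(\lambda)|,\ e^{-\ell/2}\max_j|a_j|\Big\}.$$
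Suppose that $\|a\|=1$, and let $M=\max\{1,\sup_{\lambda\ge0}|F_a(\lambda)|\}$, which is finite. For $\zeta=x+iy$,
$$|F_a(\zeta^2)|\le e^{\ell/2}e^{|\zeta|^2-\operatorname{Re}\zeta^2}=e^{\ell/2+2y^2}.$$
So Lemma 3 applies to $G(\zeta)=F_a(\zeta^2)/M$ with $q=m-1$. It gives $\sup_{[0,\lambda_0]}|F_a|\le\xi M$. Since $\xi<1$, this forces $M=1$. By homogeneity, $|F_a(\lambda_0)|\le\xi\|a\|$ for every $a$.

Apply the Hahn–Banach and Riesz theorems in $C_0[\lambda_0,\infty)\times c_0$. They give a signed measure $\nu'$ and a sequence $(z_j)$ such that, for every $a$,
$$F_a(\lambda_0)=\int F_a\,d\nu'+\sum_{j\ge m}a_jz_j,\qquad\int d|\nu'|+e^{\ell/2}\sum_{j\ge m}|z_j|\le\xi.$$
Let $d\nu=(\lambda_0/\lambda)\,d\nu'$. When $a$ is the $j$th unit vector, $\lambda F_a(\lambda)=je^{-\lambda}\lambda^j/j!$. Hence $j\sigma_j=\lambda_0z_j$, and the claim follows. ∎

### B.5 Proof of Lemma 5

The counts $(N_k)$ have the same law under both priors, so we reveal them and condition on them. The tables are then independent. Those of the $D$ categories have laws $Q_{\pm t}^{N_k}$, and the extra category has the same law under both priors.

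*Released tables.* Match the types of $\gamma_t$ and $\gamma_{-t}$ by their propensity scores. For matched types, the squared Hellinger distance for one unit is at most $2t^2$. So the squared Hellinger distance between $Q_t^j$ and $Q_{-t}^j$ is at most $2jt^2$. Also
$$\mathbb E[N_kI(N_k\ge m)]\le\mathbb E[N_k(N_k-1)\cdots(N_k-m+1)]\le\lambda^m.$$
By Jensen's inequality, the released tables contribute at most $t\sqrt{2D\lambda^m}$ to the total variation distance.

*The table of $*$.* Among the $D$ categories, let $M_1$ have $N_k=1$ and let $M_2$ have $2\le N_k<m$. Under both priors, the singletons contribute a multinomial table $U$ with $M_1$ trials and equal cell probabilities. The other $M_2$ categories contribute tables $V_\pm$ with the same total and the same mean. For independent copies, $\mathbb E\|V_+-V_-\|_1\lesssim m\sqrt{M_2}$.

A unit shift changes the law $\mathrm{Bin}(j,1/2)$ by at most $(j+1)^{-1/2}$ in total variation. Condition on two cells of $U$ and apply (F1). This shows that moving one unit between the other two cells changes the law of $U$ by $O((M_1+1)^{-1/2})$. Therefore
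$$\mathrm{TV}(U+V_+,U+V_-)\lesssim m\,\min\{1,M_2/(M_1+1)\}^{1/2}.$$

Let $K$ be the total number of units in the $D$ categories, and let $K'=K-M_1$. Considering separately $K'\le K/2$ and $K'>K/2$ shows that the minimum is at most $2K'/(K+1)$. Since $\mathbb E[K'\mid K]\le K(K-1)/D$, its expectation is at most $2\mathbb EK/D=2\lambda$. By Jensen's inequality, the table of $*$ contributes $O(m\sqrt\lambda)$. Adding the two contributions proves the lemma. ∎
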